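\documentclass{llncs}
\usepackage{amsmath,amssymb,url}
\usepackage{algorithm,algpseudocode}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\INIT}{\textup{INIT}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Verifying local properties of hybrid networks\\ up to a margin by sampling components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Random simulation can show that a hybrid system rarely violates a specification. We ask when it can show that a large network has no robust violation at all. We consider non-blocking hybrid automata of bounded size, without resets, whose bounded Lipschitz dynamics are coupled through weighted sums of total weight at most one. Specifications are time bounded and mention boundedly many components. The task is to distinguish correct networks from those having a counterexample with margin $\eps$. We show that simulating the whole network with independent random choices does so with a size-independent number of runs, for all components on a given class of wirings, exactly when these wirings have approximately bounded fan-in. We then show that a random \emph{subnetwork} can succeed where the whole network fails. Let $\rho$ be the largest weight times the number of components within distance $O(\eps^{-1/2})$ of the observed ones. For fixed margin, horizon and component bounds, $O(\rho\log^2\rho)$ sampled components and $2^{O(\rho\log^2\rho)}$ simulations suffice. The number $\rho$ is bounded for sparse networks, for evenly weighted dense networks, and for evenly weighted tissues with any interaction range. In the worst case $\Omega(\rho)$ components must be inspected and, under the randomized exponential time hypothesis, the exponent cannot be lowered to $\rho^{1-c}$.
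\end{abstract}

\section{Introduction}

Tissues and interacting pathways are naturally described as networks of hybrid automata with non-linear mode dynamics. The number of variables grows with the number of cells, and simulation is often the only analysis available. Gyori, Liu, Paul, Ramanathan and Thiagarajan~\cite{gyori} gave such analysis a formal basis. They resolve the non-determinism of a hybrid automaton at random and obtain a Markov chain. They prove that the automaton meets a bounded linear-time temporal logic (BLTL) specification over its modes iff the chain meets it with probability $1$. The chain is then tested by statistical model checking (SMC), with a sample size that does not depend on the dimension. They propose networks as a next step.

There is a gap between that theorem and that test, and it widens with the size of the network. The test shows that violations have probability below some $\delta$. The theorem says only that an incorrect system has a positive probability of violation. With $N$ components this probability can be exponentially small in $N$, even when the violation is far from borderline. We determine when an amount of simulation independent of $N$ gives a guarantee for the non-deterministic network, covering all initial values, switching times and choices of transitions.

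Our assumptions are as follows. (i) Each component has boundedly many variables and modes, and bounded Lipschitz vector fields. The components may all be different. (ii) Components interact through weighted sums of outputs, with total weight at most $1$ into each component. (iii) As in~\cite{gyori}, there are no resets and a component makes one transition, possibly a self-loop, per unit of time. Its guards test its own variables, and some transition is always enabled. (iv) The specification has a bounded horizon $K$ and mentions boundedly many components. Finally, we only promise to detect counterexamples that satisfy their guards and violate the specification with a margin $\eps>0$. Without a margin, even one component can have an arbitrarily small positive probability of violation.

We first settle the question for plain simulation (Theorem~\ref{thm:plain}). On a class of wirings, robust counterexamples have a size-independent probability iff almost all of the weight entering each component comes from boundedly many others. In that case $O(\log N)$ runs check a local specification at every component at once. The proof uses a bound on the speed of disturbances. Mode switches amplify disturbances, and the speed turns out to be of order $\eps^{-1/2}$.

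Plain simulation thus fails when a component averages many others, because independent random choices cancel. Our main result (Theorem~\ref{thm:main}) shows that the remedy is to simulate fewer components. Suppose that all weights are at most $1/D$, and that about $\rho D$ components lie within distance $O(K/\sqrt\eps)$ of the observed ones. We sample a network with $O(\rho\log^2\rho)$ components, where the constant depends on $\eps$, $K$ and the bounds in (i) and (iv). With high probability, it has a robust counterexample if the original network has one, and it has none if the original network is correct. The second statement is the difficult one, since the counterexample may exploit the accidents of the sample.

The resulting SMC procedure uses $2^{O(\rho\log^2\rho)}$ simulations (Theorem~\ref{thm:smc}). As functions of $\rho$, both bounds are nearly optimal among all algorithms: the first unconditionally, the second under the randomized exponential time hypothesis (Theorem~\ref{thm:lower}). The constants are large, and we report no experiments.

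\subsection{Related work}

Apart from~\cite{gyori}, almost sure detection of errors by randomized search is proved in~\cite{kuratko}. Explicit detection probabilities are known for concurrent programs~\cite{pct}. Our margins are in the spirit of $\delta$-complete analysis~\cite{delta}, which covers more general automata at a worst-case cost exponential in the number of variables. Simulation-based proofs for networks of cardiac cells are given in~\cite{huang}. They cover the set of initial states, whose dimension grows with $N$. The small model theorem of~\cite{johnson} concerns inductive invariants of identical rectangular automata. Fluid model checking~\cite{fluid} describes the typical behavior of large stochastic populations, and graphon control~\cite{graphon} approximates large linear networks. We know of no earlier size-independent worst-case guarantee for heterogeneous non-linear hybrid networks.

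The closest mathematical precedents come from other areas. Lemma~\ref{lem:shadow} is a hybrid analogue of the Lieb--Robinson bound~\cite{lr}. Theorem~\ref{thm:main} is modeled on sampling theorems for dense or regular constraint satisfaction problems~\cite{ggr,avkk,bhhs}. Those theorems estimate the fraction of static constraints that can be satisfied. Here we need an exact trajectory of a feedback system, and one failed guard can start a cascade. We borrow the scheme of guessing inputs, solving a convex problem and rounding from~\cite{akk}. We also use Maurey's sampling argument~\cite{pisier}, projected gradient steps~\cite{zinkevich} and sample compression~\cite{lw}. The lower bounds are reductions from~\cite{bot,dinur}. For the inequalities of Hoeffding, Bernstein and McDiarmid, see~\cite{blm}.

\section{Networks of hybrid automata}

Fix integers $n,K\ge1$ and a real $L\ge1$. We write $\|\cdot\|$ for the maximum norm and $\clip$ for coordinatewise truncation to $[-1,1]$. A \emph{guard} is a subset of $\reals^n$ built from strict rational thresholds on single variables by conjunction and disjunction. The sets $\emptyset$ and $\reals^n$ are guards.

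\begin{definition}\label{def:comp}
A \emph{component} is a tuple $(Q,q_{in},\{F_q\},\{g_{qq'}\},h,\INIT)$, where
\begin{itemize}
\item $Q$ is a set of at most $n$ modes and $q_{in}\in Q$.
\item Each $F_q:\reals^n\times\reals^n\to\reals^n$ satisfies $\|F_q\|\le L$ and
\[\|F_q(x,y)-F_q(x',y')\|\le L(\|x-x'\|+\|y-y'\|).\]
\item Each $g_{qq'}$ is a guard, and $\bigcup_{q'\in Q}g_{qq'}=\reals^n$ for every $q$.
\item The output map $h:\reals^n\to[-1,1]^n$ is $1$-Lipschitz.
\item $\INIT\subseteq[-1,1]^n$ is a non-empty open box.
\end{itemize}
A \emph{network} $H$ consists of components $H_1,\dots,H_N$ and a real matrix $W=(w_{ij})$ with $w_{ii}=0$ and $\sum_j|w_{ij}|\le1$ for all $i$.
\end{definition}

We call $\sum_j|w_{ij}|$ a \emph{row sum}. The definitions below make sense for any row sums, and we will also apply them to sampled networks with row sums up to $2$.

\subsection{Trajectories}

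A \emph{run} of a component under a continuous input $y:[0,K]\to\reals^n$ consists of times $t_k\in(k-1,k)$ and modes $q_k$ for $1\le k\le K$, together with a continuous function $x:[0,K]\to\reals^n$. With $q_0=q_{in}$, $t_0=0$ and $t_{K+1}=K$, we require
\[
x(0)\in\INIT,\qquad \dot x=F_{q_k}(x,y)\ \text{ on }(t_k,t_{k+1}),\qquad x(t_k)\in g_{q_{k-1}q_k}.
\]
The run has \emph{margin} $\sigma$ if each $g_{q_{k-1}q_k}$ contains the closed ball of radius $\sigma$ around $x(t_k)$. Its \emph{output} is $h(x(\cdot))$. Both $x$ and the output are $L$-Lipschitz in time. A \emph{trajectory} of $H$ consists of a run $x_i$ of every $H_i$ under the input
\[
y_i(t)=\sum_j w_{ij}\,h_j(x_j(t)).
\]

A \emph{specification} $\psi$ refers to a non-empty set $O$ of at most $n$ \emph{observed} components. It is a BLTL formula over their modes and over thresholds on their variables, evaluated at the times $0,1,\dots,K$ as in~\cite{gyori}. A \emph{counterexample} is a trajectory that violates $\psi$, and $H\models\psi$ means that there is none. A trajectory is a \emph{$\sigma$-counterexample} if all its runs have margin $\sigma$ and $\psi$ is violated whenever the observed values are changed by at most $\sigma$, the modes being kept. All margins lie in $(0,1]$.

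\section{The Markov chain approximation}

A \emph{choice} for a component consists of an initial value in $\INIT$, times $t_k\in(k-1,k)$, and an ordering of $Q$ for each $k$. At time $t_k$ the component moves to the first mode in the $k$th ordering whose guard is enabled. Such a mode always exists. Hence choices for all components determine a unique trajectory, and every trajectory arises in this way.

Now draw all initial values, times and orderings independently and uniformly. The modes and values at integer times form a Markov chain $M_H$. We write $\Pr_H(\neg\psi)$ for the probability that it violates $\psi$.

In~\cite{gyori} the time and the transition are drawn together, uniformly among the enabled pairs. In a network that rule is circular, because the enabled pairs depend on the simultaneous choices of other components. This is why we draw the time first. For an isolated component, the one-step densities of the two rules differ by a factor of at most $n$.

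A choice \emph{$\zeta$-imitates} a run if its initial value and its times are within $\zeta$ of those of the run, and its first preference at each step $k$ is the mode $q_k$ of the run. For $\zeta\le1$, a random choice does so with probability at least
\[
\theta(\zeta)=(\zeta/2)^n(\zeta/n)^K .
\]

\section{Relating the behaviors of $H$ and $M_H$}

We need to turn runs of some components, which fit together only approximately, into a trajectory of the whole network.

\begin{definition}
A \emph{$(\sigma,\zeta,R)$-certificate} consists of sets of components $G_0\supseteq G_1\supseteq\dots\supseteq G_R$ and, for each $i\in G_0$, a run $\bar x_i$ with margin $\sigma$ under some input $\bar y_i$. For $1\le r\le R$, $i\in G_r$ and $t\in[0,K]$ we require
\begin{equation}\label{eq:defect}
\Big\|\bar y_i(t)-\sum_{j\in G_{r-1}}w_{ij}h_j(\bar x_j(t))\Big\|+\sum_{j\notin G_{r-1}}|w_{ij}|\le\zeta .
\end{equation}
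\end{definition}

Set
\[
\zeta(\sigma)=\frac{\sigma e^{-3LK}}{40LK},\qquad R(\sigma)=\Big\lceil\frac{30LK}{\sqrt\sigma}\Big\rceil .
\]

\begin{lemma}\label{lem:shadow}
Consider a $(\sigma,\zeta,R)$-certificate with $0<\zeta\le\zeta(\sigma)$ and $R\ge R(\sigma)$ in a network with row sums at most $2$. Suppose that each $i\in G_0$ makes a choice that $\zeta$-imitates $\bar x_i$. Then, whatever the other components choose, each $i\in G_R$ follows all its first preferences, and $\|x_i(t)-\bar x_i(t')\|\le\sigma/2$ whenever $|t-t'|\le\zeta$.
\end{lemma}

\begin{proof}
We bound the errors $e_i(t)=\|x_i(t)-\bar x_i(t)\|$ by a traveling front. Put $v=30L/\sqrt\sigma$ and $a(t)=5LK\zeta e^{3Lt}$, so that $a\le\sigma/8$ on $[0,K]$. Define
\[
\varphi(z)=\begin{cases}\frac\sigma8e^{z}&z\le0,\\[2pt] \frac\sigma8+\frac{2L}{v}z&z\ge0,\end{cases}
\qquad u_r(t)=a(t)+\varphi(vt-r).
\]
Note that $u_r\le u_{r-1}$. For $z\le0$ we have $\varphi(z+1)\le(\sigma/8+2L/v)e^{z+1}$. Moreover
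\[
\frac{3eL}{v}\Big(\frac\sigma8+\frac{2L}v\Big)=\frac{e}{10}\Big(\frac{\sigma^{3/2}}8+\frac\sigma{15}\Big)\le\frac\sigma8 .
\]
Hence $3L\int_0^t\varphi(vt'-r+1)\,dt'\le\varphi(vt-r)$ for $t\le r/v$. Since $3L\int_0^ta=a(t)-5LK\zeta$, we obtain
\begin{equation}\label{eq:front}
4LK\zeta+3L\int_0^tu_{r-1}<u_r(t)\qquad(0\le t\le r/v).
\end{equation}

We claim that $e_i<u_r$ on $[0,K]$ for all $i\in G_r$, and use induction on $r$. The case $r=0$ follows from $e_i(t)\le\zeta+2Lt$.

Let $r\ge1$ and $i\in G_r$. Suppose that $e_i\le u_r$ on $[0,t]$, where $t\le\min(K,r/v)$. Then $e_i\le\sigma/4$ there. At a transition time $t_k\le t$, the value $x_i(t_k)$ is within $\sigma/4+L\zeta\le\sigma/2$ of the value at which $\bar x_i$ makes its $k$th transition. By induction on $k$, the first preference is enabled and is taken. Thus $x_i$ and $\bar x_i$ are in the same mode on $[0,t]$ outside a set of measure at most $K\zeta$. By \eqref{eq:defect} and the induction hypothesis, $\|y_i-\bar y_i\|\le2u_{r-1}+\zeta$. Therefore
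\[
e_i(t)\le\zeta+2LK\zeta+L\int_0^t(e_i+2u_{r-1}+\zeta)\le4LK\zeta+3L\int_0^tu_{r-1}<u_r(t)
\]
by \eqref{eq:front}. As $e_i(0)<u_r(0)$, continuity gives $e_i<u_r$ up to time $\min(K,r/v)$. After time $r/v$, the function $e_i$ grows at rate at most $2L$ and $u_r$ at rate at least $2L$. This proves the claim.

Finally, $R/v\ge K$. So for $i\in G_R$ the argument above applies on all of $[0,K]$. It shows that $i$ follows its first preferences and that $e_i\le\sigma/4$. The last assertion follows from $L\zeta\le\sigma/4$. \qed
\end{proof}

\begin{remark}
The order $K/\sqrt\sigma$ of the radius is necessary. Let $\sigma\le1/9$ and take a chain of components joined by weights $1$. Each has variables $(u,z)$ starting in $(-\sigma/K,\sigma/K)^2$, and $\dot z$ is the clipped $u$-value of its predecessor. A component may always keep its mode, and it may \emph{fire} when $z>2\sigma$. We set $\dot u=0$ before firing and $\dot u=1$ afterwards. If the first component is forbidden to fire, then none can. If it may fire freely, then the components can start at $0$ and fire at intervals of $3\sqrt\sigma$, with margin $\sigma$. So the verdict can depend on a component at distance about $K/(3\sqrt\sigma)$.
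\end{remark}

\subsection{The correspondence result}

For $\beta>0$, the \emph{effective fan-in} $d_W(\beta)$ is the least $d$ such that every row of $W$ has absolute sum at most $\beta$ once its $d$ entries of largest absolute value are removed.

\begin{theorem}\label{thm:plain}
\begin{enumerate}
\item Let $\zeta=\zeta(\eps)$, $R=R(\eps)$ and $d=\max\{2,d_W(\zeta/2)\}$. If $H\models\psi$, then $\Pr_H(\neg\psi)=0$. If $H$ has an $\eps$-counterexample, then
\[\textstyle\Pr_H(\neg\psi)\ge\theta(\zeta)^{nd^{R+1}}.\]
\item Let $d\ge1$ be an integer with $d_W(\beta)>d$. There are a network $H$ with matrix $W$ and $n=L=K=1$, and a specification $\psi$, such that $H$ has a $\beta/4$-counterexample and $\Pr_H(\neg\psi)\le e^{-\beta^2d/15}$.
\end{enumerate}
Consequently, on a class $\mathcal W$ of matrices, networks with an $\eps$-counterexample admit a positive lower bound on $\Pr_H(\neg\psi)$ depending only on $n,L,K,\eps$ iff $\sup_{W\in\mathcal W}d_W(\beta)<\infty$ for every $\beta>0$.
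\end{theorem}

\begin{proof}
Every sample of $M_H$ is a trajectory, which gives the first assertion. Suppose now that $H$ has an $\eps$-counterexample. Draw an arrow from each $i$ to the (at most) $d$ components with the largest $|w_{ij}|$. Let $G_r$ consist of the components reached from $O$ along at most $R-r$ arrows. Then $G_R=O$ and $|G_0|\le nd^{R+1}$. With the runs of the counterexample, both terms in \eqref{eq:defect} are at most $\zeta/2$, so we have an $(\eps,\zeta,R)$-certificate. With probability at least $\theta(\zeta)^{|G_0|}$, all members of $G_0$ imitate their runs. Lemma~\ref{lem:shadow} then shows that $\psi$ is violated.

For the second part, choose a row $o$ and a set $J$ with $\sum_{j\in J}|w_{oj}|>\beta$ and $|w_{oj}|\le1/d$ on $J$. Every component has one mode. For $j\ne o$ take $F=0$ and $\INIT=(-1,1)$. Let $h_j=\operatorname{sign}(w_{oj})\clip$ for $j\in J$, and $h_j=0$ otherwise. Component $o$ has $\dot x_o=\clip(y_o)$ and $\INIT=(-\beta/8,\beta/8)$. Let $\psi$ say that $x_o<\beta/2$ at times $0$ and $1$.

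Starting from $x_o=0$ and $x_j=0.9$ for $j\neq o$ gives a $\beta/4$-counterexample. On the other hand, any violation needs $\sum_{j\in J}|w_{oj}|x_j(0)>3\beta/8$. Since $\sum_{j\in J}w_{oj}^2\le1/d$, Hoeffding's inequality bounds the probability of this by $e^{-9\beta^2d/128}\le e^{-\beta^2d/15}$. \qed
\end{proof}

Let $p$ be the bound in part 1, and consider $m$ specifications, each with its own observed set. With probability at least $1-\alpha$, a batch of $\lceil p^{-1}\ln(m/\alpha)\rceil$ runs refutes all those that have an $\eps$-counterexample.

\section{The sampled network}\label{sec:sample}

We turn to networks with large fan-in. Fix $\eps$ and put
\[
\sigma=\eps/4,\qquad\zeta=\zeta(\sigma),\qquad R=R(\sigma).
\]
Let $B_0=O$, and let $B_{r+1}$ consist of $B_r$ and all $j$ such that $w_{ij}\ne0$ for some $i\in B_r$. Put $B=B_{2R}$. Take $D>0$ with $|w_{ij}|\le1/D$ for all $i,j\in B$. The \emph{spread} is
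\[
\rho=\max\{2,\ |B|/D\}.
\]

In matrix products we restrict $W$ to $B\times B$, and $|W|$ denotes the matrix of absolute values. Let the row vector $\pi^0$ be the average of the uniform distributions on $B$ and on $O$. The vector $\sum_{r\ge0}2^{-r-1}\pi^0|W|^r$ has total mass in $[1/2,1]$. Let $\pi$ be its normalization to a probability distribution. For $i,j\in B$ and $o\in O$ we have
\begin{equation}\label{eq:pi}
\pi_j\ge\frac1{4|B|},\qquad\pi_o\ge\frac1{4n},\qquad\frac{|w_{ij}|}{\pi_j}\le4\rho,\qquad\sum_{i'\in B}\pi_{i'}|w_{i'j}|\le2\pi_j .
\end{equation}

Set
\[
\eta=\frac1{\lceil14n/\zeta\rceil},\qquad
\ell=n\big(K\lceil L/\eta\rceil+1\big),\qquad
\gamma=\max\Big\{\frac\eta{4\rho},\ \frac{(\eta/3)^R}{5n}\Big\}.
\]
The \emph{grid} consists of the multiples of $1/\lceil L/\eta\rceil$ in $[0,K]$. For $f:[0,K]\to\reals^n$, let $[f]\in\reals^\ell$ list the values of $f$ on the grid. If $f$ is $3L$-Lipschitz, then
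\begin{equation}\label{eq:grid}
\sup_t\|f(t)\|\le\|[f]\|+2\eta .
\end{equation}
The sample size $s$ is the least positive multiple of $1/\eta$ with
\begin{equation}\label{eq:s}
s\ge C\rho\,\ell\,\eta^{-4}\gamma^{-2}\ln^2s ,
\end{equation}
where $C$ is a sufficiently large absolute constant. In particular $s\ge\ell\ge n$. The first term in the definition of $\gamma$ makes $s$ polynomial in $\rho$, $n$, $e^{LK}$ and $1/\eps$. The second gives $s=O(\rho\log^2\rho)$ when $n,L,K,\eps$ are fixed.

For $j\in B_R$ let $H_j^*=H_j$. For $j\in B\setminus B_R$ let $H_j^*$ be $H_j$ with every guard replaced by $\reals^n$. The \emph{sampled network} $\hH$ is defined as follows.
\begin{itemize}
\item If $|B|\le s$, it consists of the $H_j^*$, $j\in B$, with the original weights.
\item If $|B|>s$, draw $J_1,\dots,J_s$ independently from $\pi$, and let $J_{s+1},\dots,J_{s+|O|}$ list $O$. Component $a$ of $\hH$ is a separate copy of $H^*_{J_a}$. The weights are
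\[
\hw_{ab}=\frac{w_{J_aJ_b}}{s\,\pi_{J_b}}\quad(b\le s),\qquad\hw_{ab}=0\quad(b>s).
\]
The specification is read on the last $|O|$ copies.
\end{itemize}

Until Theorem~\ref{thm:main} we assume that $|B|>s$. We will use the following case of Bernstein's inequality. If $X_1,\dots,X_m$ are independent copies of a variable $X$ with $|X|\le4\rho$ and $\expect|X|\le2$, then for $0<t\le1$,
\begin{equation}\label{eq:bern}
\Pr\Big(\Big|\frac1m\sum_bX_b-\expect X\Big|>t\Big)\le2e^{-mt^2/(24\rho)} .
\end{equation}
Call the sample \emph{regular} if every copy $a$ satisfies $\sum_b|\hw_{ab}|\le2$ and $\sum_{b\le\eta s}|\hw_{ab}|\le2\eta$.

\begin{lemma}\label{lem:forward}
Fix a trajectory of $H$, with runs $x_i$ and inputs $y_i$. With probability at least $0.95$ the sample is regular, and every copy $a$ with $J_a\in B_{2R-1}$ satisfies
\[
\sup_t\Big\|y_{J_a}(t)-\sum_b\hw_{ab}\,h_{J_b}(x_{J_b}(t))\Big\|\le4\eta .
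\]
\end{lemma}

\begin{proof}
Condition on $J_a$. If $a\le s$, the term $b=a$ vanishes, and we replace it by a term with a fresh draw. This can only increase the absolute sums, and it changes the displayed sum by at most $4\rho/s\le\eta$. Each sum now has independent, identically distributed terms.

By \eqref{eq:pi} and \eqref{eq:bern} with $t=1$, each regularity condition fails with probability at most $2e^{-\eta s/(24\rho)}$. If $J_a\in B_{2R-1}$, all inputs of $J_a$ lie in $B$, so the modified sum has mean $y_{J_a}(t)$. Each of its $\ell$ grid coordinates is within $\eta$ of its mean, except with probability $2e^{-\eta^2s/(24\rho)}$. By \eqref{eq:s}, the total failure probability over all copies is at most $0.05$. For a regular sample the displayed difference is $3L$-Lipschitz, so \eqref{eq:grid} finishes the proof. \qed
\end{proof}

\subsection{Descriptions}

There are too many trajectories of $\hH$ for a union bound. We will compress each of them into a description that names only a small fraction of the sample, and yet prescribes a behavior for every component of $B$.

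Let $k_1=\lceil72\rho\eta^{-2}\ln s\rceil$ and $k_2=\lceil8\rho\ell\eta^{-2}\rceil$. A \emph{description} consists of
\begin{itemize}
\item a list of $k_1$ pairs $(b,\xi)$, with $b\le s$ and $\xi\in\{-1,1\}^\ell$, and
\item a list of at most $k_2$ triples $(a,c,\tau)$, with $a\le s$, $c\le\ell$ and $\tau\in\{-1,1\}$.
\end{itemize}
Together with the sample, it determines the following objects for each $j\in B$.

\paragraph{The guessed input.} Summing over the first list, put
\[
\hy_j=\frac1{k_1}\sum_{(b,\xi)}\frac{w_{jJ_b}}{\pi_{J_b}}\,\xi\ \in\reals^\ell .
\]

\paragraph{The possible outputs.} A run of $H_j^*$ is \emph{admissible} if it has margin $\sigma$ and its input $y$ is $2L$-Lipschitz with $\|[y]-\hy_j\|\le\eta$. Let $Z_j\subseteq[-1,1]^\ell$ be the closed convex hull of the vectors $[h_j(x)]$ over all admissible runs $x$. If there is no such run, put $Z_j=\{0\}$. Let $P_j$ be the Euclidean projection onto $Z_j$.

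\paragraph{The selected output.} Start with $z_j=P_j(0)$. For each triple $(a,c,\tau)$ of the second list in turn, update
\begin{equation}\label{eq:update}
z_j\leftarrow P_j\Big(z_j+\tau\,\frac\eta{8\rho}\,\frac{w_{J_aj}}{\pi_j}\,\mathbf e_c\Big),
\end{equation}
where $\mathbf e_c$ is the $c$th unit vector. We write $(Wz)_i=\sum_{j\in B}w_{ij}z_j$.

\paragraph{The exceptional set.} Let $E$ consist of those $j\in B$ that have no admissible run or satisfy $\|(Wz)_j-\hy_j\|>6\eta$.

\medskip
All these objects depend on the sample only through the at most $k_1+k_2$ draws named in the description.

\begin{lemma}\label{lem:compress}
Suppose that the sample is regular. Consider a trajectory of $\hH$ whose runs $x_a$ have margin $\sigma$, with inputs $y_a$. There is a description such that
\begin{enumerate}
\item $\|[y_a]-\hy_{J_a}\|\le\eta$ for every copy $a$, and hence $x_a$ is admissible for $J_a$;
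\item $\|\sum_b\hw_{ab}z_{J_b}-[y_a]\|\le\eta$ for every $a\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z_b^*=[h_{J_b}(x_b)]$, so that $[y_a]=\sum_b\hw_{ab}z_b^*$. Choose the $k_1$ pairs independently, taking $b$ uniform in $\{1,\dots,s\}$ and then $\xi$ with mean $z_b^*$. The vector $(w_{J_aJ_b}/\pi_{J_b})\xi$ has mean $[y_a]$. Its coordinates are bounded by $4\rho$ and, by regularity, have mean absolute value at most $2$. By \eqref{eq:bern}, the inequality in part 1 fails for some $a$ with probability at most $2(s+n)\ell s^{-3}<1$. Fix a first list for which it holds for all $a$. Regularity also makes $y_a$ a $2L$-Lipschitz function. So every $x_a$ is admissible, and $z_b^*\in Z_{J_b}$.

We build the second list one triple at a time. If part 2 fails for some $a$ in coordinate $c$, let $\tau$ be the sign of that coordinate of $\sum_b\hw_{ab}(z_b^*-z_{J_b})$, and append $(a,c,\tau)$. Consider
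\[
\Phi=\sum_{b\le s}\|z_{J_b}-z_b^*\|_2^2 .
\]
The projection $P_{J_b}$ does not increase the distance to $z_b^*$. Hence $\Phi\le s\ell$ initially. With $\lambda=\eta/(8\rho)$, the update \eqref{eq:update} changes $\Phi$ by at most
\[
-2\lambda s\eta+\lambda^2\sum_{b\le s}(s\hw_{ab})^2\le-2\lambda s\eta+8\lambda^2\rho s=-\frac{s\eta^2}{8\rho}.
\]
Here we used $|s\hw_{ab}|\le4\rho$ and $\sum_b|s\hw_{ab}|\le2s$. Since $\Phi\ge0$, the process stops after at most $k_2$ steps. \qed
\end{proof}

The next lemma says that no description can hide a large exceptional set from the sample.

\begin{lemma}\label{lem:general}
With probability at least $0.95$, every description with $\pi(E)>\gamma$ has an index $a\le s$ such that $J_a\in E$ and
\[
\Big\|\sum_{b>\eta s}\hw_{ab}z_{J_b}-(1-\eta)(Wz)_{J_a}\Big\|\le\eta .
\]
\end{lemma}

\begin{proof}
Fix a description and condition on the at most $k=k_1+k_2$ draws that it names. This fixes $z$ and $E$. Assume that $\pi(E)>\gamma$. For $i\in B$ put
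\[
Y_i=\Big\|\sum_{\eta s<b\le s}\frac{w_{iJ_b}}{s\pi_{J_b}}z_{J_b}-(1-\eta)(Wz)_i\Big\|,\qquad Y=\sum_{i\in B}\pi_iY_i .
\]
Keeping $z$ fixed, view $Y$ as a function of the draws with $b>\eta s$. By the last inequality in \eqref{eq:pi}, changing one draw changes $Y$ by at most $4/s$.

If all these draws were fresh, the vector inside $Y_i$ would have mean zero. Each of its $\ell$ coordinates would have variance at most $s^{-1}\sum_jw_{ij}^2/\pi_j\le4\rho/s$. As at most $k$ draws have been fixed, \eqref{eq:s} gives
\[
\expect Y\le\sqrt{4\rho\ell/s}+4k/s\le\gamma\eta/4 .
\]
By McDiarmid's inequality, $Y\le\gamma\eta/2$ except with probability $e^{-s\gamma^2\eta^2/128}$.

Condition further on draws with $b>\eta s$ for which $Y\le\gamma\eta/2$. By Markov's inequality, the set $E'=\{i\in E:Y_i\le\eta\}$ has $\pi(E')\ge\gamma/2$. At least $\eta s-k\ge\eta s/2$ draws are still independent with law $\pi$. They all miss $E'$ with probability at most $e^{-s\gamma\eta/4}$, and any draw in $E'$ gives the required index.

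So one description fails with probability at most $2e^{-s\gamma^2\eta^2/128}$. The number of descriptions is at most
\[
(s2^\ell)^{k_1}(2s\ell+1)^{k_2}\le\exp\big(C_0\,\rho\,\ell\,\eta^{-2}\ln^2s\big)
\]
for an absolute constant $C_0$. For $C$ large enough, \eqref{eq:s} and a union bound finish the proof. \qed
\end{proof}

An exceptional component may misbehave and make others miss their guards. We now show that such a cascade cannot reach $O$.

\begin{lemma}\label{lem:cascade}
Let $E\subseteq B$ with $\pi(E)\le\gamma$. There are sets
\[B_R\setminus E\supseteq G_0\supseteq\dots\supseteq G_R=O\]
such that $\sum_{j\notin G_{r-1}}|w_{ij}|\le\eta$ for $1\le r\le R$ and $i\in G_r$.
\end{lemma}

\begin{proof}
Let $A_0=B\setminus E$ and
\[
A_r=\Big\{i\in A_{r-1}:\sum_{j\in B\setminus A_{r-1}}|w_{ij}|\le\eta\Big\},\qquad G_r=A_r\cap B_{R-r}.
\]
All inputs of a member of $B_{R-r}$ lie in $B_{R-r+1}$, so the required inequality holds. It remains to show that $O\subseteq A_R$. By \eqref{eq:pi} it suffices to prove $\pi(B\setminus A_R)<1/(4n)$.

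If $\gamma=\eta/(4\rho)$, then $|E|\le4|B|\gamma\le\eta D$. Hence $A_R=A_0$, and $\pi(E)\le\gamma<1/(4n)$. Otherwise $\gamma=(\eta/3)^R/(5n)$. By \eqref{eq:pi},
\[
\eta\,\pi(A_{r-1}\setminus A_r)\le\sum_{i\in B}\pi_i\sum_{j\in B\setminus A_{r-1}}|w_{ij}|\le2\pi(B\setminus A_{r-1}).
\]
Thus $\pi(B\setminus A_r)\le(3/\eta)\,\pi(B\setminus A_{r-1})$, and $\pi(B\setminus A_R)\le1/(5n)$. \qed
\end{proof}

\subsection{The correspondence result}

\begin{theorem}\label{thm:main}
Let $H$ be a network as in Definition~\ref{def:comp}, let $\psi$ be a specification and let $0<\eps\le1$. The network $\hH$ has at most $s+n$ components. This number is polynomial in $\rho,n,e^{LK},1/\eps$, and is $O(\rho\log^2\rho)$ for fixed $n,L,K,\eps$. With probability at least $0.9$, the row sums of $\hH$ are at most $2$ and both of the following hold.
\begin{enumerate}
\item If $H$ has an $\eps$-counterexample, then $\hH$ has an $\eps/2$-counterexample. Moreover, with probability at least $\theta(\zeta)^{s+n}$, a random trajectory of $\hH$ is such a counterexample and follows all first preferences.
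\item If $\hH$ has an $\eps/4$-counterexample, then $H\not\models\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The size bounds were noted after \eqref{eq:s}. Suppose first that $|B|>s$. Fix a trajectory of $H$, taking an $\eps$-counterexample if there is one. With probability at least $0.9$ the conclusions of Lemmas~\ref{lem:forward} and~\ref{lem:general} both hold, and we assume that they do.

For part 1, give each copy $a$ the run of $J_a$ in the counterexample, and put $G_r=\{a:J_a\in B_{2R-r}\}$ for $0\le r\le R$. For $r\ge1$ all inputs of a member of $G_r$ lie in $G_{r-1}$. By Lemma~\ref{lem:forward} and $4\eta\le\zeta$, this is an $(\eps,\zeta,R)$-certificate in $\hH$. All copies $\zeta$-imitate their runs with probability at least $\theta(\zeta)^{s+n}$. In that event, Lemma~\ref{lem:shadow} shows that the copies in $G_R$ follow their first preferences and lose at most $\eps/2$ of their margins, both in the guards and in $\psi$. All guards of the other copies are $\reals^n$. This proves part 1.

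For part 2, take a $\sigma$-counterexample of $\hH$ and its description from Lemma~\ref{lem:compress}. Suppose that $\pi(E)>\gamma$, and let $a$ be the index given by Lemma~\ref{lem:general}. By regularity and $\|(Wz)_{J_a}\|\le1$,
\[
\Big\|\sum_b\hw_{ab}z_{J_b}-(Wz)_{J_a}\Big\|\le2\eta+\eta+\eta .
\]
Lemma~\ref{lem:compress} now shows that $\|(Wz)_{J_a}-\hy_{J_a}\|\le6\eta$ and that $J_a$ has an admissible run. This contradicts $J_a\in E$. Hence $\pi(E)\le\gamma$.

Next we replace the vectors $z_j$ by actual runs. For each $j\in B$ that has an admissible run, there is a finitely supported distribution on such runs whose output $f_j$ satisfies $\|\expect[f_j]-z_j\|\le\eta$. Draw these runs independently, and put $f_j=0$ for the remaining $j$. Since $\sum_{j\in B}w_{ij}^2\le1/D$, Hoeffding's inequality shows that
\begin{equation}\label{eq:round}
\Big\|\sum_{j\in B}w_{ij}[f_j]-(Wz)_i\Big\|\le2\eta\qquad\text{for all }i\in B,
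\end{equation}
except with probability $2\ell\rho De^{-\eta^2D/2}$. We have $D\ge|B|/\rho>s/\rho\ge2/\eta^2$, and the bound decreases in $D$ on this range. So it is at most $2\ell se^{-\eta^2s/(2\rho)}<1$. Fix runs satisfying \eqref{eq:round}.

Now replace the runs of the members of $O$ by the runs of the observed copies in $\hH$. These are admissible by Lemma~\ref{lem:compress}. The replacement increases the bound in \eqref{eq:round} by at most $2n/D\le\eta$. Call the resulting runs $\bar x_j$, their inputs $\bar y_j$, and their outputs again $f_j$. For $i\in B\setminus E$, admissibility and the definition of $E$ give
\[
\Big\|[\bar y_i]-\sum_{j\in B}w_{ij}[f_j]\Big\|\le\eta+6\eta+3\eta .
\]
By \eqref{eq:grid}, the corresponding difference is at most $12\eta$ at all times.

Take the sets $G_r$ of Lemma~\ref{lem:cascade}. For $i\in G_r$ with $r\ge1$, restricting the sum to $G_{r-1}$ costs at most $\eta$, and the second term of \eqref{eq:defect} is at most $\eta$. As $14\eta\le\zeta$ and $H_j^*=H_j$ on $G_0\subseteq B_R$, we have a $(\sigma,\zeta,R)$-certificate in $H$. Let the members of $G_0$ imitate their runs, and let the other components choose arbitrarily. By Lemma~\ref{lem:shadow}, the observed components have the same modes as in the $\sigma$-counterexample of $\hH$, and their values are within $\sigma/2$. This trajectory of $H$ violates $\psi$.

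If $|B|\le s$, no sampling takes place. Part 1 follows as above with $G_r=B_{2R-r}$. For part 2, use the runs of $\hH$ and $G_r=B_{R-r}$. In both certificates the left side of \eqref{eq:defect} is zero. \qed
\end{proof}

\section{The SMC procedure}

The \emph{$\eps$-verification problem} is to answer \textsc{holds} if $H\models\psi$, and \textsc{violated} if $H$ has an $\eps$-counterexample. Either answer is allowed in the remaining cases. The indifference region of the test in~\cite{gyori} is a range of probabilities. Here it consists of the incorrect networks whose counterexamples all have small margin.

\begin{algorithm}[ht]
\caption{Verification on a sampled network}\label{alg}
Input: network $H$, specification $\psi$, margin $\eps$.
\begin{algorithmic}[1]
\State Compute $B$ and $\pi$, and draw $\hH$ as in Section~\ref{sec:sample}.
\State \textbf{if} some row sum of $\hH$ exceeds $2$ \textbf{then return} \textsc{holds}
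\For{$\lceil3\,\theta(\zeta)^{-(s+n)}\rceil$ trials}
\State Draw a random choice for every component of $\hH$.
\State Integrate along the first preferences, ignoring guards, with error at most $\eps/8$.
\If{the computed values meet the guards used and violate $\psi$, with margin $3\eps/8$}
\State \textbf{return} \textsc{violated}
\EndIf
\EndFor
\State \textbf{return} \textsc{holds}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:smc}
Algorithm~\ref{alg} solves the $\eps$-verification problem with error probability at most $0.15$. For fixed $n,L,K,\eps$, it inspects $O(\rho\log^2\rho)$ components and performs $2^{O(\rho\log^2\rho)}$ simulations of a network of that size. Its only other work is line 1, which uses $W$ and $O$ and takes time polynomial in $N$.
\end{theorem}

\begin{proof}
Assume the event of Theorem~\ref{thm:main}. If a trial succeeds, the exact solution along the first preferences is an $\eps/4$-counterexample of $\hH$, so $H\not\models\psi$. If $H$ has an $\eps$-counterexample, each trial succeeds with probability at least $\theta(\zeta)^{s+n}$, so all trials fail with probability at most $e^{-3}<0.05$. Finally, $B$ is found by graph search and $\pi$ by solving a linear system with matrix $I-|W|/2$. \qed
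\end{proof}

A majority vote over $O(\log(1/\alpha))$ repetitions lowers the error to $\alpha$. If the vector fields and outputs can be evaluated in polynomial time, each trial takes polynomial time for fixed $n,L,K,\eps$. Indeed, Euler's method suffices for line 5, and each margin test concerns thresholds on a bounded number of real values.

\section{Lower bounds}

We now allow any randomized algorithm. It is given $W$ and $\psi$, and it may \emph{inspect} a component to learn its full definition. We use two known facts.

\begin{itemize}
\item There is $\delta>0$ such that, for infinitely many $m$, there are $8m$ linear forms over $\mathrm{GF}(2)$ in $m$ variables, each involving three variables, of which any $\delta m$ or fewer are linearly independent~\cite{bot}.
\item There are $\beta>0$ and a polynomial-time map from 3-CNF formulas of size $m$ to 3-CNF formulas with $m(\log m)^{O(1)}$ clauses, with the following property. Satisfiable formulas stay satisfiable. For an unsatisfiable formula, every assignment falsifies at least a fraction $\beta$ of the new clauses~\cite{dinur}. We may assume that $\beta\le1/4$.
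\end{itemize}
The randomized exponential time hypothesis~\cite{ipz} rules out bounded-error algorithms for 3-SAT that take time $2^{o(m)}$ on formulas of size $m$.

\begin{theorem}\label{thm:lower}
Let $n=L=4$ and $K=1$. There is $\eps>0$ such that the following hold for algorithms that solve $\eps$-verification with error at most $1/3$.
\begin{enumerate}
\item In the worst case, $\Omega(\rho)$ components must be inspected, for arbitrarily large $\rho$. This holds even if all non-zero weights equal $1/D$, with $D$ arbitrarily large compared with $\rho$.
\item Under the randomized exponential time hypothesis, there is no $c>0$ for which time $2^{\rho^{1-c}}N^{O(1)}$ suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eps=\beta/30$. Consider $M$ constraints, each on three variables with values in $\{-1,1\}$. Let $D$ be a multiple of $6M$. We build a network of single-mode components in which all non-zero weights are $1/D$. Derivatives that are not mentioned are zero.

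Each constraint, and each variable that occurs, gets a group of $D/2$ components with $\INIT=(-1,1)^4$ and no inputs. The outputs are $\clip(x_1,x_2,x_3,0)$ in a constraint group and $\clip(0,0,0,x_4)$ in a variable group.

For each constraint and each position $p\in\{1,2,3\}$ there are $D/(3M)$ \emph{checkers}. They read the group of the constraint and the group of its $p$th variable. Thus twice their input is a vector $u\in[-1,1]^4$ of group averages. Let $f:[-1,1]^4\to[0,1]$ be the multilinear extension of the predicate ``$(u_1,u_2,u_3)$ satisfies the constraint and $u_p=u_4$''. It is $2$-Lipschitz. A checker has $\dot x_1=f(\clip(2y))$ and output $\clip(x_1,0,0,0)$.

One observed component reads all $D$ checkers and has $\dot x_1=\clip(y_1)$. It and the checkers start in $(-\eps,\eps)^4$. The specification says that its first variable is below $1/2-\beta/12$ at times $0$ and $1$. The spread satisfies $M/2\le\rho\le2M+2$.

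Let $\bar f$ be the average of the values $f$ over the checkers. At time $1$ the observed variable is within $2\eps$ of $\bar f/2$, and it equals $\bar f/2$ if the checkers and the observed component start at $0$. If the constraints are satisfiable, $\bar f$ can be arbitrarily close to $1$, so there is an $\eps$-counterexample. Suppose instead that every assignment violates at least a fraction $\beta$ of them. Then $\bar f\le1-\beta/3$ whenever all group averages are $\pm1$, and hence always, by multilinearity. The observed variable is then at most $1/2-\beta/10$, so $H\models\psi$.

For part 1, take the $M=8m$ linear forms above, with two distributions of right-hand sides. In the first, these are the values of the forms at a uniform assignment, so the system is satisfiable. In the second, they are independent uniform bits. By Hoeffding's inequality, every assignment then violates at least a quarter of the equations, except with probability $2^me^{-m}$. Only the checkers depend on the right-hand sides, and each depends on one bit. An algorithm that makes at most $\delta m$ inspections, even adaptively, sees independent uniform bits under both distributions. For large $m$ it cannot be correct with probability $2/3$ on both.

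For part 2, apply the construction with $D=6M$ to the formulas of~\cite{dinur}. Then $N=O(M^2)$ and $\rho\le m(\log m)^{O(1)}$. The stated running time would decide 3-SAT in time $2^{o(m)}$. \qed
\end{proof}

\section{Case studies}

We evaluate the spread for two wirings suggested by the cardiac and circadian models in~\cite{gyori}. Each cell may have its own model, provided that it has the form of Definition~\ref{def:comp}.

\subsection{Tissues}

Place the cells at distinct points of $\mathbb Z^3$. Suppose that cells interact only up to distance $r\ge1$ in the maximum norm, with weights at most $A/r^3$ in absolute value. Then $|B|\le n(4Rr+1)^3$, and we may take $D=r^3/A$. Hence
\[
\rho\le\max\{2,\ nA(5R)^3\}.
\]
For fixed $n,L,K,A$, the sampled network has size polynomial in $1/\eps$, whatever the size of the tissue and the range $r$. For nearest-neighbor coupling, Theorem~\ref{thm:plain} applies as well. For a signal shared evenly over range $r$, with total weight $1$, it shows that plain simulation may need $e^{\Omega(r^3)}$ runs.

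\subsection{Globally coupled oscillators}

Suppose that every cell may influence every other, with weights of either sign and absolute value at most $A/N$. Then $\rho\le\max\{2,A\}$. An extra component with weights $1/N$ can monitor the population average, so the specification can also refer to collective behavior. Plain simulation may need $e^{\Omega(N)}$ runs to find a robust violation. The number and the size of the simulations in Algorithm~\ref{alg} do not depend on $N$.

\section{Conclusion}

For local, time bounded properties of the networks studied here, randomized simulation can give a guarantee about all behaviors, up to a margin. Simulating the whole network does so with a size-independent number of runs exactly when the effective fan-in is bounded. Sampling the components first does so whenever the spread is bounded, and the worst-case dependence on the spread is nearly optimal.

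Several questions remain. The number of simulations is exponential in the size of the sampled network, and a $\delta$-complete solver applied to $\hH$ may do better in practice. The lower bounds do not say that every wiring of large spread is hard. In particular, our bounds are not size-independent for tissues that combine strong local coupling with weak global coupling. Finally, resets would need a new argument, since Lemma~\ref{lem:shadow} relies on the variables moving at bounded speed.

\end{document}
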